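# Optimal Total Variation Bounds for Conditional Generative Adversarial Mediation Analysis with Survival Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional generative adversarial networks (CGANs) estimate individualized mediation effects by learning the conditional laws of a mediator and a survival time. The existing theorem for this problem asserts $L^1$ consistency, without a rate, under continuity and density-ratio conditions. We introduce an adversarial objective that obeys a finite-sample oracle inequality in total variation. It requires no regularity of the data distribution and no model for the censoring. If each subject is followed to the horizon with conditional probability at least $\kappa$, the risk is at most $1+2/\kappa$ times the best error in the generator class, plus a term of order $\sqrt{d\log n/(n\kappa)}$, where $d$ is the pseudo-dimension. An aggregated generator lowers the factor to $1+1/\kappa$. The first factor is exactly optimal among estimators in the class, and the second among all estimators. The remainder is optimal up to $\sqrt{\log n}$. Consistency for arbitrary densities, nearly minimax Hölder rates, and error bounds for individualized causal effects follow.

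*Key words and phrases:* Causal mediation, CGAN, oracle inequality, right censoring, total variation.

## 1. Introduction

Mediation analysis separates the effect of a treatment into a part transmitted by an intermediate variable and a direct part. When both parts vary with covariates, they can be computed from the conditional laws of the mediator and the outcome. Huan, Song and Yuan (accepted), hereafter HSY, learn these laws with a two-layer CGAN for a right-censored outcome. Building on Zhou et al. (2023), their Theorems 1 and 2 assert that the generated laws converge in $L^1$. No rate is given. The target generators must be continuous, and every network in the class must satisfy density-ratio bounds. Their argument for the outcome layer also uses only uncensored records, which in general follow a different law (Remark 1).

Several finer results are available for complete data. Li et al. (2022) and Tang et al. (2024) obtained minimax total variation rates for kernel and diffusion estimators, respectively. Tamano and Imaizumi (2026) obtained Wasserstein rates for causal GANs. Chai et al. (2026) proved an oracle inequality for conditional generators in the weaker Cramér distance. For censored data, Zhou et al. (2022) generate the observed time and censoring indicator jointly, which involves learning the censoring mechanism. Kim et al. (2025) train generators through self-consistency equations for the survival function. Pathak et al. (2026) complete censored times with a pooled tail and bound the resulting bias.

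The benchmark for guarantees without regularity conditions is the minimum distance estimator of Yatracos (1985), whose error is at most three times the best error in the class plus a stochastic term. The factor 3 is optimal for estimators in the class, and the factor 2 is optimal for unrestricted estimators (Bousquet et al., 2019; Aamand et al., 2025). Kale et al. (2026) and Aamand et al. (2026) recently attained the factor 2 with optimal sample size for finite classes. These results need uncensored observations. Inverse probability weighting does not directly extend them when the censoring law is unknown and depends arbitrarily on covariates.

This study determines the optimal factors under such censoring. They are $1+2/\kappa$ and $1+1/\kappa$, and they are attained with effective sample size $n\kappa$ by estimators that do not know $\kappa$. To our knowledge, both the upper and the lower bounds are new for every $\kappa<1$. The main step is Lemma 1. It shows that a variance-penalized discriminator, constructed as if there were no censoring, has a mean score that dominates a multiple of its second moment at every censoring time.

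Section 2 formulates the problem, Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Problem Formulation

### 2.1 Preliminaries

Let $\mathbf X\in\mathbb R^p$ be the covariates, $T\in\{0,1\}$ the treatment, and $M$ the mediator. A fixed strictly increasing transformation preserves total variation, so we take $M\in[0,1]$. The event time $Y$ and censoring time $C$ are truncated at a fixed horizon, which is the unit of time. Thus $Y,C\in[0,1]$. We observe $n\ge2$ independent copies of $(\mathbf X,T,M,\widetilde Y,\delta)$, where $\widetilde Y=\min(Y,C)$ and $\delta=\mathbb I\{Y\le C\}$.

Write $QD=\int D\,dQ$, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $u_+=\max(u,0)$.

### 2.2 General Assumptions

Let $M(t)$ and $Y(t,m)$ be the potential mediator and outcome.

**Assumption 1.** There is no interference, $M=M(T)$, and $Y=Y(T,M)$.

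**Assumption 2.** $e_t(\mathbf X,M):=\Pr(T=t\mid\mathbf X,M)>0$ almost surely for $t=0,1$.

**Assumption 3.** $\{Y(t',m),M(t)\}\perp T\mid\mathbf X$ and $Y(t',m)\perp M(t)\mid T=t,\mathbf X$.

**Assumption 4.** $C\perp Y\mid\mathbf X,T,M$.

Assumptions 1–3 are used only for the causal conclusions.

### 2.3 Individualized Causal Effects

Let $P^M_{\mathbf x,t}$ and $P^Y_{\mathbf x,t,m}$ be the conditional laws of $M$ and $Y$. By the mediation formula (Imai et al., 2010), the law of $Y(t',M(t))$ given $\mathbf X=\mathbf x$ is
$$P^{t',t}_{\mathbf x}=\int P^Y_{\mathbf x,t',m}\,P^M_{\mathbf x,t}(dm).\tag{2.1}$$
Denote its mean by $\theta_{t',t}(\mathbf x)$. The individualized causal effects (ICEs) are the indirect effect $\theta_{t,1}-\theta_{t,0}$, the direct effect $\theta_{1,t}-\theta_{0,t}$, and the total effect $\theta_{1,1}-\theta_{0,0}$.

## 3. A Self-Consistent CGAN

### 3.1 Mediator Layer and Outcome Layer

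The two layers are instances of one problem. In the outcome layer, put $V=(\mathbf X,T,M)$. In the mediator layer, put $V=(\mathbf X,T)$, let $M$ play the role of $Y$, and set $C\equiv1$.

In either layer, let $O=(V,\widetilde Y,\delta)$, let $P_v$ be the law of $Y$ given $V=v$, and let $K(y\mid v)=\Pr(C\ge y\mid V=v)$. The loss is
$$\mathbb D(P,Q)=\mathbb E_V\,\mathrm{TV}(P_V,Q_V).$$
This is half the $L^1$ distance between the joint densities.

### 3.2 Generator

Let $\mathbf Z$ be a noise vector with known law. Let $\mathcal G$ be a countable class of measurable real functions $G(\mathbf z,v)$ with pseudo-dimension at most $d$, where $d\ge1$.

The main example is the class $\mathcal G_{\mathcal H,\mathcal W,d_z}$ of ReLU networks with $\mathcal H$ hidden layers, width $\mathcal W$ and rational weights, with $\mathbf Z$ uniform on $[0,1]^{d_z}$. If there are $\mathcal S$ parameters, we take $d$ of order $\mathcal S\mathcal H\log\mathcal S$, which is valid by Bartlett et al. (2019).

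Let $J$ be the power of two in $[n,2n)$. Partition $[0,1]$ into the *cells* $[(j-1)/J,j/J)$, $1\le j\le J$, and $\{1\}$. A *histogram* is a mixture of uniform laws on cells. To generate a response, clip $G(\mathbf Z,v)$ to $[0,1]$ and draw a uniform point from the cell containing the result. Call the law of this point $Q^G_v$.

For training, draw $R=n^4$ independent noise vectors, independently of the data. Define $\widetilde Q^G_v$ in the same way, with $\mathbf Z$ uniform on these vectors. Integrals against $\widetilde Q^G_v$ require only evaluations of $G$.

### 3.3 Discriminator

Let $\Gamma=\{j/(2n):1\le j\le n\}$. For histograms $Q',Q$ and $\gamma\in\Gamma$, let $\mathcal D(Q',Q,\gamma)$ be the set of maximizers of
$$(Q'-Q)D-\gamma\operatorname{Var}_Q(D)\tag{3.1}$$
over functions $D:[0,1]\to[0,1]$ that are constant on cells. The objective is continuous and concave in $D$, so this set is nonempty, compact and convex. Without the penalty, the indicator of the Scheffé set used by Yatracos (1985) is a maximizer.

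Let $b(c)$ be the conditional mean of $D$ under $Q$ given $(c,1]$, with $b(c)=D(1)$ if $Q((c,1])=0$. The *score* of an observation is
$$s(O)=\delta D(\widetilde Y)+(1-\delta)b(\widetilde Y)-QD.\tag{3.2}$$
A censored record is thus completed by the generator under examination, following the self-consistency principle of Efron (1967).

### 3.4 Empirical Loss Function

For $G,G'\in\mathcal G$, let $s_{G,G',\gamma}(O)$ be (3.2) with $Q=\widetilde Q^G_V$ and with $D$ the element of least Euclidean norm in $\mathcal D(\widetilde Q^{G'}_V,\widetilde Q^G_V,\gamma)$. Put $N=(2n^6)^d$ and $\lambda=16\log(nN)/n$. Define
$$\widehat{\mathcal L}(G;G',\gamma)=\frac1n\sum_{i=1}^n\Big\{s_{G,G',\gamma}(O_i)-\frac\gamma2s^2_{G,G',\gamma}(O_i)\Big\}-\frac\lambda\gamma,$$
and $\widehat{\mathbb L}(G)=\sup_{G'\in\mathcal G,\gamma\in\Gamma}\widehat{\mathcal L}(G;G',\gamma)$. The estimated generator $\widehat G$ is the first element of $\mathcal G$, in a fixed enumeration, with
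$$\widehat{\mathbb L}(\widehat G)\le\inf_{G\in\mathcal G}\widehat{\mathbb L}(G)+1/n.\tag{3.3}$$

### 3.5 Aggregated Generator

The second estimator need not belong to $\mathcal G$. Let $n_0=\lfloor n/2\rfloor$.

(a) For each distinct value of $(\widetilde Q^G_{V_i})_{i\le n_0}$, keep the first $G$ that produces it. Call the retained set $\mathcal G_0$. Give the pairs in $\mathcal G_0\times\Gamma$ equal weights $w_{G,\gamma}$ summing to one.

(b) For $i=n_0+1,\dots,n$ in turn, choose for each $v$ a histogram $Q_{i,v}$ and discriminators $D_{G,\gamma}\in\mathcal D(\widetilde Q^G_v,Q_{i,v},\gamma)$ such that
$$\sum_{G,\gamma}w_{G,\gamma}\,\gamma\,\{D_{G,\gamma}(y)-Q_{i,v}D_{G,\gamma}\}\le0\quad\text{for all }y\in[0,1].\tag{3.4}$$
Then observe $O_i$ and compute the scores $s^{(i)}_{G,\gamma}$ from (3.2) at $v=V_i$. Multiply each $w_{G,\gamma}$ by $1+\gamma s^{(i)}_{G,\gamma}$.

(c) Output $\overline Q_v=(n-n_0)^{-1}\sum_{i>n_0}Q_{i,v}$.

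Section S2.1 shows that (3.4) can be solved measurably. The construction combines defensive forecasting (Vovk et al., 2005), the product update of Cesa-Bianchi et al. (2007), and mixing over learning rates (Koolen and van Erven, 2015).

## 4. Convergence

Write $\varepsilon(\mathcal G)=\inf_{G\in\mathcal G}\mathbb D(P,Q^G)$. Expectations include the training noise.

**Theorem 1.** *There is a universal constant $C_0$ such that, for every class $\mathcal G$ as in Section 3.2, every law with $C\perp Y\mid V$, and every $\kappa\in(0,1]$,*
$$\mathbb E\,\mathbb D(P,Q^{\widehat G})\le\Big(1+\frac2\kappa\Big)\varepsilon(\mathcal G)+C_0\sqrt{\frac{d\log n}{n\kappa}}+\Pr\{K(1\mid V)<\kappa\},$$
$$\mathbb E\,\mathbb D(P,\overline Q)\le\Big(1+\frac1\kappa\Big)\varepsilon(\mathcal G)+C_0\sqrt{\frac{d\log n}{n\kappa}}+\Pr\{K(1\mid V)<\kappa\}.$$

In the mediator layer we may take $\kappa=1$, and the last term vanishes. To state optimality, let $\mathcal P_\kappa$ be the set of laws with $V$ uniform on $[0,1]$, $C\perp Y\mid V$, and $K(1\mid V)\ge\kappa$. These laws embed in the outcome layer by letting $V$ be the covariate and letting $T,M$ be independent noise.

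**Theorem 2.** *Fix $\kappa\in(0,1]$. The estimators below may be randomized and may depend on $\kappa$.*

*(i) Let $0\le a<1+2/\kappa$. There are a finite class $\mathcal G$ of ReLU generators and a number $\eta_0>0$ such that, for all large $n$, every estimator $\widehat Q$ with values in $\{Q^G:G\in\mathcal G\}$ satisfies*
$$\sup_{\mathcal P_\kappa}\{\mathbb E\,\mathbb D(P,\widehat Q)-a\,\varepsilon(\mathcal G)\}\ge\eta_0.$$

*(ii) If $0\le a<1+1/\kappa$, the same conclusion holds for arbitrary estimators.*

*(iii) For all integers $n\ge2$ and $d\ge1$, there is a class $\mathcal G$ of pseudo-dimension at most $d$ such that every estimator satisfies*
$$\sup_{\mathcal P_\kappa:\ \varepsilon(\mathcal G)=0}\mathbb E\,\mathbb D(P,\widehat Q)\ge\frac1{16}\min\Big\{1,\sqrt{\frac d{n\kappa}}\Big\}.$$

Since $\mathcal G$ and $\eta_0$ do not depend on $n$, neither factor in Theorem 1 can be lowered, even with a remainder that vanishes arbitrarily slowly.

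We next specialize to ReLU networks, under one of two conditions on a layer.

**(A)** For each $v$, $P_v$ has a Lebesgue density $f(\cdot\mid v)$ on $[0,1)$ and possibly an atom at 1. Moreover, $K(y\mid v)>0$ for $P_v$-almost every $y$.

**(B)** Condition (A) holds, $\mathbf X\in[0,1]^p$, and $K(1\mid V)\ge\kappa>0$. For each treatment value, $f$ is the restriction to $[0,1]^q$ of a function on $\mathbb R^q$ with $\beta$-Hölder norm at most $L$, where $\beta>0$ and $L\ge2$. Here $q=p+1$ in the mediator layer and $q=p+2$ in the outcome layer.

The condition on $K$ in (A) only excludes events at times that are never under observation.

**Theorem 3.** *Let $\mathcal G=\mathcal G_{\mathcal H,\mathcal W,d_z}$, and let $\widehat Q$ be $Q^{\widehat G}$ or $\overline Q$.*

*(i) Suppose that $\mathcal H,\mathcal W,d_z\to\infty$ and $\mathcal S\mathcal H\log\mathcal S\log n/n\to0$. Then $\mathbb E\,\mathbb D(P,\widehat Q)\to0$ for every law satisfying (A).*

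*(ii) For architectures depending only on $(n,p,\beta,L)$, uniformly over laws satisfying (B),*
$$\mathbb E\,\mathbb D(P,\widehat Q)=O\big\{(\log^6n/n)^{\beta/(2\beta+q)}\big\}.$$
*The worst-case risk of every estimator over these laws is at least a constant times $n^{-\beta/(2\beta+q)}$.*

Finally, substitute the fitted laws $\widehat Q^M,\widehat Q^Y$ into (2.1) to obtain $\widehat Q^{t',t}_{\mathbf x}$ and estimates of the ICEs. The two layers may use the same sample.

**Corollary 1.** *Suppose that Assumptions 1–4 hold.*

*(i) If both layers satisfy the conditions of Theorem 3(i), then for all $t,t'$ the expectations of*
$$\mathrm{TV}(P^M_{\mathbf X,t},\widehat Q^M_{\mathbf X,t}),\qquad\mathrm{TV}(P^Y_{\mathbf X,t,M},\widehat Q^Y_{\mathbf X,t,M}),\qquad\mathrm{TV}(P^{t',t}_{\mathbf X},\widehat Q^{t',t}_{\mathbf X})$$
*at a new subject tend to zero. So do the mean squared errors of all ICEs.*

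*(ii) If $e_0(\mathbf X,M),e_1(\mathbf X,M)\ge\underline e>0$ almost surely, then*
$$\mathbb E_{\mathbf X}\mathrm{TV}(P^{t',t}_{\mathbf X},\widehat Q^{t',t}_{\mathbf X})\le\underline e^{-1}\,\mathbb D(P^M,\widehat Q^M)+\underline e^{-2}\,\mathbb D(P^Y,\widehat Q^Y).$$
*The mean absolute error of each ICE is at most twice the right-hand side.*

**Remark 1.** The first two limits in Corollary 1(i) are the conclusions of Theorems 1 and 2 of HSY, obtained here for different estimators and without their continuity and density-ratio conditions. Training on uncensored records alone cannot give the second limit in general. Let $Y$ be uniform on $[0,1]$, and let $C$ equal $1/2$ or $1$ with equal probabilities, all independently of $V$. Given $\delta=1$, the density of $Y$ is $4/3$ on $[0,1/2]$ and $2/3$ afterward. A generator that learns this law has limiting $L^1$ error $1/3$.

**Remark 2.** The aggregated generator can be run without tuning. Apply step (a) to each of the $n^3$ architectures with $\mathcal H,\mathcal W,d_z\le n$, give each architecture total weight $n^{-3}$, and pool the pairs in step (b). In the proof, $\log(nN)$ in (S2.6) becomes $\log(n^4N)$, which has the same order. One estimator therefore satisfies Theorem 3(i) and attains the rate in Theorem 3(ii) for all $\beta$, $L$ and $\kappa$.

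## 5. Discussion

Unknown covariate-dependent censoring changes the optimal factors from 3 and 2 to $1+2/\kappa$ and $1+1/\kappa$, and the effective sample size from $n$ to $n\kappa$. These guarantees are statistical. They require near-global minimization in (3.3), or repeated solution of (3.4), and we make no claim about gradient-based training. The choice $R=n^4$ is convenient and has not been optimized. The logarithmic gaps between the upper and lower bounds remain open.

# Supplementary Material

## S1 Distribution Matching

Fix histograms $Q',Q$, a number $\gamma\in\Gamma$, and $D\in\mathcal D(Q',Q,\gamma)$. Define
$$D^c(y)=D(y)\mathbb I\{y\le c\}+b(c)\mathbb I\{y>c\},\qquad s_c=D^c-QD.$$
Then $QD^c=QD$ and $|s_c|\le1$, and the score (3.2) equals $s_C(Y)$.

**Lemma 1.** *For every $c\in[0,1]$ and every law $P$ on $[0,1]$:*

*(a) $Ps_c\le\mathrm{TV}(P,Q)$;*

*(b) $Q'(s_c-\gamma s_c^2)\ge\{\mathrm{TV}(Q',Q)-Q'((c,1])-5\gamma/4\}_+$;*

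*(c) $|(P-Q')(s_c-\gamma s_c^2)|\le(1+\gamma)\mathrm{TV}(P,Q')$.*

*Proof.* Part (a) holds because $Ps_c=(P-Q)D^c$ and $0\le D^c\le1$.

Put $\mu=QD$ and $h(u)=(u-\mu)-\gamma(u-\mu)^2$, so that $s_c-\gamma s_c^2=h(D^c)$. Since $\gamma\le1/2$, we have $0\le h'\le2$ on $[0,1]$. The range of $h$ therefore has length $h(1)-h(0)=1-\gamma(1-2\mu)\le1+\gamma$. This gives (c).

For (b), compare $D$ in (3.1) with the indicator of the union of cells on which $Q'$ exceeds $Q$. That indicator has variance at most $1/4$, so $(Q'-Q)D\ge\mathrm{TV}(Q',Q)-\gamma/4$. Also $Q'D^c\ge Q'D-Q'((c,1])$ and $s_c^2\le1$. Hence
$$Q'h(D^c)\ge\mathrm{TV}(Q',Q)-Q'((c,1])-5\gamma/4.$$

It remains to prove $Q'h(D^c)\ge0$. The first-order condition for (3.1) is
$$(Q'-Q)(D-\psi)\ge2\gamma\operatorname{Cov}_Q(D,D-\psi)\tag{S1.1}$$
for all cellwise constant $\psi$ with values in $[0,1]$. It extends to all measurable $\psi$ with values in $[0,1]$, because replacing $\psi$ by its cell averages changes neither side. Take
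$$\psi=D-\tfrac12\{h(D^c)-h(b(c))\}.$$
On $(c,1]$ this function equals $D$. On $[0,c]$ it lies between $D$ and $b(c)$, since $0\le h'\le2$. Thus (S1.1) applies and gives
$$(Q'-Q)h(D^c)\ge2\gamma\,Q\{(D-\mu)h(D^c)\}=2\gamma\,Q\{s_c(s_c-\gamma s_c^2)\}\ge\gamma\,Qs_c^2.$$
The equality holds because $h(D^c)$ is constant on $(c,1]$, where $D$ and $D^c$ have the same $Q$-integral. The last inequality uses $|s_c|\le1$ and $\gamma\le1/2$. Adding $Qh(D^c)=-\gamma Qs_c^2$ completes the proof. □

For conditional histograms $Q',Q$, define
$$\Psi_\gamma(Q',Q)=\mathbb E_{V,C}\{\mathrm{TV}(Q'_V,Q_V)-Q'_V((C,1])-5\gamma/4\}_+.$$
This functional is convex in $Q$. Let $\mathbb P$ denote expectation over a new observation. Let $s$ be its score for any measurable choice of discriminators in $\mathcal D(Q'_v,Q_v,\gamma)$. Conditioning on $(V,C)$ and using $C\perp Y\mid V$, Lemma 1 gives
$$\mathbb Ps\le\mathbb D(P,Q),\qquad\Psi_\gamma(Q',Q)\le\mathbb P(s-\gamma s^2)+(1+\gamma)\mathbb D(P,Q').\tag{S1.2}$$

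## S2 Proofs of Theoretical Results in Section 4

Put $\rho=d\log n/n$. We treat the estimators together by letting $(\widehat Q,\alpha)$ denote either $(Q^{\widehat G},2)$ or $(\overline Q,1)$.

**Theorem S.1.** *Fix $G^*\in\mathcal G$ and $\gamma\in\Gamma$, and put $\varepsilon=\mathbb D(P,Q^{G^*})$. There are random conditional histograms $Q',Q$ such that, for a universal constant $C_1$,*
$$\mathbb E\,\mathbb D(P,Q')\le\varepsilon+C_1\rho,\qquad\mathbb E\,\mathbb D(Q,\widehat Q)\le C_1\rho,$$
$$\mathbb E\,\Psi_\gamma(Q',Q)\le(\alpha+\gamma)\varepsilon+C_1\rho/\gamma.$$

### S2.1 Proof of Theorem S.1

We use a version of the offset symmetrization argument of Liang et al. (2015). Let $\mathbb P_n$ be the empirical measure.

**Lemma 2.** *Consider a countable family of pairs $(g,a)$, with uniformly bounded functions $g$ and numbers $a\in[a_0,1]$, where $a_0>0$. Suppose that $(g(o_1),\dots,g(o_n),a)$ takes at most $N_0$ values for any $o_1,\dots,o_n$. Then, for $x>0$,*
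$$\mathbb E\sup_{(g,a)}\Big\{(\mathbb P-\mathbb P_n)g-a(\mathbb P+\mathbb P_n)g^2-\frac x{an}\Big\}\le\frac{N_0e^{-x}}{a_0n}.$$

*Proof.* By Jensen's inequality, we may replace $\mathbb P$ by the empirical measure of an independent sample. Exchange corresponding observations according to independent Rademacher signs $\sigma_i$. This leaves the quadratic term unchanged. Splitting the supremum bounds the left-hand side by
$$2\,\mathbb E\sup_{(g,a)}\frac{W_{g,a}-x}{2an},\qquad W_{g,a}=2a\sum_i\{\sigma_ig(O_i)-ag(O_i)^2\}.$$
Given the sample, $\mathbb E_\sigma e^{W_{g,a}}\le1$, because $\cosh u\le e^{u^2/2}$. Now use $W-x\le e^{W-x}$ and sum over the at most $N_0$ distinct values. □

*Step 1: counting and simulation error.* By Sauer's lemma, on any $k$ triples $(\mathbf z_i,v_i,u_i)$ the vector $(\mathbb I\{G(\mathbf z_i,v_i)\ge u_i\})_{i\le k}$ takes at most $(k+1)^d$ values. The cell of an output is determined by $J$ thresholds. Hence, for fixed noise and any $v_1,\dots,v_n$, the vector $(\widetilde Q^G_{v_i})_{i\le n}$ takes at most $(nRJ+1)^d\le N$ values.

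Next, $\mathrm{TV}(Q^G_v,\widetilde Q^G_v)$ is at most the sum over $j\le J$ of the absolute simulation errors in $\Pr\{G(\mathbf Z,v)\ge j/J\}$. For each $(v,j)$, symmetrization and the finite-class maximal inequality bound the expected supremum of this error over $G$ by $2[2\log\{2(R+1)^d\}/R]^{1/2}$. Since $J<2n$ and $R=n^4$,
$$\mathbb E\sup_G\mathbb D(Q^G,\widetilde Q^G)\lesssim\sqrt{d\log n}/n\lesssim\rho,\tag{S2.1}$$
with universal constants.

*Step 2: the estimator $Q^{\widehat G}$.* Condition on the training noise. For each $s=s_{G,G',\gamma'}$, consider the two functions
$$g_1=-(s-\gamma's^2/4),\qquad g_2=s-3\gamma's^2/4,$$
each paired with $a=\gamma'/8$. Both satisfy $g^2\le2s^2$, so $ag^2\le\gamma's^2/4$. Apply Lemma 2 with $N_0=2nN^2$, $a_0=1/(16n)$ and $x=2\log(nN)$. Then $x/(an)=\lambda/\gamma'$, and the supremum $\Xi$ in that lemma has $\mathbb E\Xi\le32/n$. Rearranging the inequalities for $g_1$ and $g_2$ gives, for all $G,G',\gamma'$,
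$$\widehat{\mathcal L}(G;G',\gamma')\le\mathbb Ps+\Xi,\tag{S2.2}$$
$$\mathbb P(s-\gamma's^2)\le\widehat{\mathcal L}(G;G',\gamma')+2\lambda/\gamma'+\Xi.\tag{S2.3}$$

Take $Q'=\widetilde Q^{G^*}$ and $Q=\widetilde Q^{\widehat G}$. By (3.3), (S2.2) and the first part of (S1.2),
$$\widehat{\mathbb L}(\widehat G)\le\widehat{\mathbb L}(G^*)+1/n\le\mathbb D(P,Q')+\Xi+1/n.$$
Apply (S2.3) at $(\widehat G,G^*,\gamma)$, and then the second part of (S1.2). We obtain
$$\Psi_\gamma(Q',Q)\le(2+\gamma)\mathbb D(P,Q')+2\lambda/\gamma+2\Xi+1/n.\tag{S2.4}$$
Since $\lambda\lesssim\rho$, all three assertions follow from (S2.1) and (S2.4).

*Step 3: existence of the aggregated generator.* Fix $v$ and the current weights. Consider the compact convex set of tuples $(H,(D_{G,\gamma}))$, where $H$ is a histogram and the $D_{G,\gamma}$ are cellwise constant with values in $[0,1]$. Put $F=\sum w_{G,\gamma}\gamma D_{G,\gamma}$, and map the tuple to
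$$\Big(\operatorname*{argmax}_{H'\text{ histogram}}H'F\Big)\times\prod_{G,\gamma}\mathcal D(\widetilde Q^G_v,H,\gamma).$$
This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. At a fixed point, $HF=\max_yF(y)$, which is (3.4).

The set of fixed points is compact and has a closed graph as a function of the weights and the histograms $\widetilde Q^G_v$. Its lexicographically smallest element is therefore a Borel choice.

*Step 4: the estimator $\overline Q$.* Let $G_0\in\mathcal G_0$ be the representative of $G^*$. Take $Q'=\widetilde Q^{G_0}$ and $Q=\overline Q$.

Given the training noise, apply Lemma 2 to the first $n_0$ observations and the functions $g_G=\mathbb I\{\widetilde Q^G_V\ne\widetilde Q^{G^*}_V\}$, with $a=a_0=1/2$, $N_0=N$ and $x=\log N$. Since $g_{G_0}$ vanishes on those observations,
$$\mathbb E\,\mathbb D(Q',\widetilde Q^{G^*})\le\mathbb E\,\mathbb Pg_{G_0}\le4(1+\log N)/n_0\lesssim\rho.\tag{S2.5}$$
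Together with (S2.1), this proves the first assertion. The second is trivial.

At step $i$, each score is the integral of $D_{G,\gamma}-Q_{i,V_i}D_{G,\gamma}$ against a law that does not depend on $(G,\gamma)$. By (3.4), the total weight never increases. All weights are positive and start at no less than $1/(nN)$. Thus
$$\prod_{i>n_0}\big(1+\gamma s^{(i)}_{G_0,\gamma}\big)\le nN.$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_{i>n_0}\big\{s^{(i)}_{G_0,\gamma}-\gamma(s^{(i)}_{G_0,\gamma})^2\big\}\le\log(nN)/\gamma.\tag{S2.6}$$

The objects $G_0$ and $Q_i$ and the discriminators at step $i$ are determined before $O_i$ is observed. We can therefore apply (S1.2) to each summand conditionally on the past. Averaging and using the convexity of $\Psi_\gamma$ gives
$$\mathbb E\,\Psi_\gamma(Q',\overline Q)\le(1+\gamma)\,\mathbb E\,\mathbb D(P,Q')+\frac{\log(nN)}{\gamma(n-n_0)}.$$
This proves the third assertion. □

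### S2.2 Proof of Theorem 1

In the definition of $\Psi_\gamma$, keep only the event $\{C=1,\ K(1\mid V)\ge\kappa\}$. On this event $Q'_V((C,1])=0$. Hence
$$\mathbb D(Q',Q)\le5\gamma/4+\Psi_\gamma(Q',Q)/\kappa+\Pr\{K(1\mid V)<\kappa\}.$$
Theorem S.1 and the triangle inequality yield
$$\mathbb E\,\mathbb D(P,\widehat Q)\le\Big(1+\frac\alpha\kappa\Big)\varepsilon+\frac{\gamma\varepsilon}\kappa+\frac{5\gamma}4+\frac{3C_1\rho}{\gamma\kappa}+\Pr\{K(1\mid V)<\kappa\}.$$

Put $r=\sqrt{\rho/\kappa}$, so that $r\ge1/(2n)$. If $\varepsilon>\kappa$ or $r>1/2$, then $(1+\alpha/\kappa)\varepsilon+2r\ge1$, which bounds the risk trivially. Otherwise, choose $\gamma\in\Gamma\cap[r,2r]$. The three middle terms then sum to at most $(9/2+3C_1)r$. Taking the infimum over $G^*$ proves the theorem. □

### S2.3 Proof of Theorem 2

*Parts (i) and (ii).* Let $k\ge2$ be a power of two, and let $u\in(0,1/2]$ be rational. Divide $[0,1)$ into $k$ equal blocks $B_1,\dots,B_k$. Let $\phi_j$ equal $1$ on the left half of $B_j$, $-1$ on its right half, and $0$ elsewhere.

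Let $G_j$ be the quantile function of the density $1+u\phi_j$, with uniform noise. It is continuous and piecewise linear, so it is a ReLU network. Take $\mathcal G=\{G_1,\dots,G_k\}$. For $n\ge2k$, the law $Q^{G_j}_v$ has density exactly $1+u\phi_j$.

Define $\pi\in(0,1)$ by
$$(1-\pi)\kappa u=\pi/2.\tag{S2.7}$$
We place a prior on $\mathcal P_\kappa$. Draw $I$ uniformly from $\{1,\dots,k\}$. Divide the range of $V$ into $\ell$ equal intervals, and mark each independently with probability $\pi$.

- On an unmarked interval, $Y$ has density $1+u\phi_I$. The time $C$ equals 1 with probability $\kappa$ and 0 otherwise.
- On a marked interval, $Y$ has density $1-\phi_I/2$, and $C=1$.

Put $\Delta=\pi/(4k)$. Comparison with $G_I$ shows that the prior mean of $\varepsilon(\mathcal G)$ is at most
$$\frac{\pi(u+1/2)}{2k}=(1+2u)\Delta.\tag{S2.8}$$

Let $V$ be an independent test point. With probability at least $1-(n+1)^2/\ell$, the points $V,V_1,\dots,V_n$ lie in different intervals. Condition on such values of these points, so that their marks are independent. Averaged over its mark, each record is censored at 0 with probability $(1-\pi)(1-\kappa)$. By (S2.7), its uncensored subdensity is
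$$(1-\pi)\kappa(1+u\phi_I)+\pi(1-\phi_I/2)=(1-\pi)\kappa+\pi.$$
This does not depend on $I$. Thus the estimate $H=\widehat Q_V$ is conditionally independent of the pair formed by $I$ and the mark of $V$. We bound the prior mean of $\mathrm{TV}(P_V,H)$ for each fixed $H$.

If $H=Q^{G_j}_V$, keep only the event $I\ne j$. By (S2.7), the mean is at least
$$\Big(1-\frac1k\Big)\frac{(1-\pi)u+\pi/2+u}{2k}\ge\Big(1-\frac1k\Big)\Big(1+\frac2\kappa\Big)\Delta.\tag{S2.9}$$

Now let $H$ be arbitrary, and let $U$ be the uniform law. On $B_j$, we have $P_V=U$ whenever $I\ne j$, an event of probability $1-1/k\ge1/k$. The triangle inequality for variation measures gives
$$\mathbb E\,|P_V-H|(B_j)\ge\frac1k\,\mathbb E\{|P_V-U|(B_j)\mid I=j\}=\frac{(1-\pi)u+\pi/2}{k^2}.$$
Summing over $j$ and dividing by two,
$$\mathbb E\,\mathrm{TV}(P_V,H)\ge(1+1/\kappa)\Delta.\tag{S2.10}$$

Choose $k$ large and $u$ small, so that the bound in (S2.9) for part (i), or in (S2.10) for part (ii), exceeds $a(1+2u)\Delta$. Call the difference $2\eta_0$. For each $n\ge2k$, take $\ell\ge(n+1)^2/\eta_0$. By (S2.8), the prior mean of $\mathbb E\,\mathbb D(P,\widehat Q)-a\varepsilon(\mathcal G)$ is at least $\eta_0$. The supremum is no smaller.

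*Part (iii).* We use Assouad's argument in a form that also serves for Theorem 3. Let $V$ be uniform on a unit cube. Let $C$ be independent of $(V,Y)$, equal to 1 with probability $\kappa$ and 0 otherwise.

Consider the conditional densities $1+\sum_j\sigma_j\varphi_j(v,y)$, with $\sigma_j=\pm1$. Assume that the $\varphi_j$ have disjoint supports, integrate to zero in $y$, and satisfy $|\varphi_j|\le1/2$ and $16n\kappa\|\varphi_j\|_2^2\le1$.

Two sign vectors differing only at $j$ give sample laws with Kullback–Leibler divergence at most $8n\kappa\|\varphi_j\|_2^2\le1/2$, by the chi-square bound. Pinsker's inequality bounds their total variation distance by $1/2$. For any estimate, the two losses on the support of $\varphi_j$ sum to at least $\|\varphi_j\|_1$. Averaging over signs gives
$$\max_\sigma\mathbb E\,\mathbb D(P,\widehat Q)\ge\frac14\sum_j\|\varphi_j\|_1.\tag{S2.11}$$

For $V\in[0,1]$ and $j\le d$, take
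$$\varphi_j(v,y)=\frac14\min\Big\{1,\sqrt{\frac d{n\kappa}}\Big\}\,\mathbb I\Big\{\frac{j-1}d\le v<\frac jd\Big\}\big(\mathbb I\{y<\tfrac12\}-\mathbb I\{y\ge\tfrac12\}\big).$$
Let $\mathcal G$ consist of the $2^d$ conditional quantile functions. Its pseudo-dimension is at most $d$, and $\varepsilon(\mathcal G)=0$ for each of these laws because $J$ is even. Now (S2.11) gives (iii). □

### S2.4 Proof of Theorem 3

We first turn a network that approximates a density into a generator, by implementing rejection sampling.

Under (A), define a density $\bar f(\cdot\mid v)$ on $[0,2]$ that equals $f(\cdot\mid v)$ on $[0,1)$ and the constant $P_v(\{1\})$ on $[1,2]$. Clipping a draw from $\bar f$ to $[0,1]$ gives a draw from $P_v$. Let $\Pi P_v$ be the histogram with the same cell probabilities as $P_v$.

**Lemma 3.** *Let $F(y,v)$ be a ReLU network with $\mathcal H_0\ge1$ hidden layers and width $\mathcal W_0\ge1$. For positive integers $A,k$, put*
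$$\bar F=\min(F_+,A),\qquad\omega(v)=\int_0^2|\bar F(y,v)-\bar f(y\mid v)|\,dy.$$
*If $\mathcal H\ge\mathcal H_0+2$, $\mathcal W\ge k(\mathcal W_0+2)$ and $d_z\ge2k$, then*
$$\varepsilon(\mathcal G_{\mathcal H,\mathcal W,d_z})\le2\,\mathbb E\,\omega(V)+e^{-k/(4A)}+\mathbb D(P,\Pi P).$$

*Proof.* By bounded convergence, we may assume that $F$ has rational weights. For $i\le k$, put $U_i=2Z_{2i-1}$, and accept $U_i$ if $AZ_{2i}<F(U_i,v)$. Output the first accepted proposal, or 0 if there is none.

Let $\nu=\int_0^2\bar F\,dy$, so that $|\nu-1|\le\omega(v)$. If $\omega(v)\le1/2$, each proposal is accepted with probability $\nu/(2A)\ge1/(4A)$. An accepted proposal has density $\bar F/\nu$, which is within $\omega(v)$ of $\bar f$ in total variation. The output law is thus within $2\omega(v)+e^{-k/(4A)}$ of $\bar f$. This bound is trivial if $\omega(v)>1/2$.

Put $\chi(u)=u_+-(u-1)_+$. For a positive integer $B$, define
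$$a_i=\chi\big(B\{F(U_i,v)-AZ_{2i}\}\big),\qquad G=\sum_{i=1}^k\Big\{U_i-2(1-a_i)-2\sum_{j<i}a_j\Big\}_+.$$
This network uses $k$ parallel copies of $F$, $k$ units per layer to carry the $U_i$, and two further hidden layers of widths $3k$ and $k$. It therefore belongs to the class. Except with probability at most $k/(AB)$, every $a_i$ equals the acceptance indicator, and then $G$ equals the output above.

Clipping and $\Pi$ do not increase total variation. Apply the triangle inequality and let $B\to\infty$. □

*Part (i).* The operator $\Pi$ is an $L^1$ contraction and converges to the identity on continuous functions. Hence $\mathrm{TV}(P_v,\Pi P_v)\to0$ for each $v$, and $\mathbb D(P,\Pi P)\to0$ by bounded convergence.

The quantity $\mathbb E\,\omega(V)$ can be made arbitrarily small with fixed $F$ and $A$. First truncate $\bar f$ at a large $A$, and approximate the result in $L^1(dy\otimes P_V)$ by a continuous function. Then use the uniform density of ReLU networks on compact sets (Leshno et al., 1993). Clipping to $[0,A]$ controls the error outside a large compact set. Lemma 3, with $k$ large and fixed, now gives $\varepsilon(\mathcal G)\to0$.

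Let $L_n(v)=\mathrm{TV}(P_v,\widehat Q_v)$. With $Q',Q$ from Theorem S.1, the triangle inequality gives
$$\mathbb E_{V,C}\{L_n(V)-P_V((C,1])\}_+\le\Psi_\gamma(Q',Q)+\tfrac54\gamma+2\mathbb D(P,Q')+\mathbb D(Q,\widehat Q).$$
Since $\rho\to0$, we can choose $\gamma\in\Gamma$ of order $\sqrt\rho$. We can also choose $G^*$ with $\varepsilon\to0$. It follows that
$$\mathbb E\{L_n(V)-P_V((C,1])\}_+\to0.\tag{S2.12}$$

Fix $u>0$, and put $k_u(v)=\Pr\{P_v((C,1])\le u\mid V=v\}$. We claim that $k_u(v)>0$. Let $c^*$ be the essential supremum of $C$ given $V=v$. By (A), $P_v((c^*,1])=0$, which proves the claim if $C$ has an atom at $c^*$. Otherwise $K(c^*\mid v)=0$, so $P_v([c^*,1])=0$. Then $P_v((c,1])\to0$ as $c\uparrow c^*$, and the claim again follows.

By (S2.12), $\mathbb E[k_u(V)\{L_n(V)-u\}_+]\to0$. For every $a>0$,
$$L_n\le u+\mathbb I\{k_u<a\}+a^{-1}k_u(L_n-u)_+.$$
Take expectations. Letting $n\to\infty$, then $a\to0$, and then $u\to0$ proves (i).

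*Part (ii).* Constants may now depend on $p,\beta,L,\kappa$. We use Theorem 2(a) of Kohler and Langer (2021): for all large integers $\ell$, a function on $\mathbb R^q$ with bounded $\beta$-Hölder norm is approximated uniformly on $[0,1]^q$, with error $O(\ell^{-2\beta})$, by a ReLU network of depth $O(\log\ell)$ and width $O(\ell^q)$.

For each treatment value $t$, apply this result to $f$ and to $1-\int_0^1f\,dy$, which is also $\beta$-Hölder. Call the networks $F_{t,0}$ and $F_{t,1}$, and evaluate them with $\min(y,1)$ in place of $y$. For large $\ell$ they are bounded by $A=\lceil L\rceil+2$. With $\chi_n=\chi(n(y-1))$, put
$$F=\sum_{t=0}^1\Big[\{F_{t,0}-A|T-t|-A\chi_n\}_++\{F_{t,1}-A|T-t|-A(1-\chi_n)\}_+\Big].$$
This network has depth $O(\log\ell)$ and width $O(\ell^q)$, and $\sup_v\omega(v)=O(\ell^{-2\beta}+n^{-1})$. Also $\mathbb D(P,\Pi P)=O(n^{-\min(\beta,1)})$.

Take $k=\lceil4A\log n\rceil$ and $\ell=\lceil(n/\log^6n)^{1/(4\beta+2q)}\rceil$. Lemma 3 applies with $\mathcal H$ and $d_z$ of order $\log n$, and $\mathcal W$ of order $\ell^q\log n$. Then $\mathcal S=O(\ell^{2q}\log^3n)$ and $d=O(\ell^{2q}\log^5n)$. Theorem 1 bounds the risk by a constant times
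$$\ell^{-2\beta}+n^{-\min(\beta,1)}+\sqrt{\ell^{2q}\log^6n/n},$$
which has the stated order.

For the lower bound, let $T$ be an independent fair coin, and let the other coordinates of $V$ be uniform. Fix a nonzero smooth function $\varphi$, supported in $(0,1)^q$, whose integral in $y$ vanishes. Divide $[0,1]^q$ into cubes of side $h=1/\lceil n^{1/(2\beta+q)}\rceil$, with lower corners $x_j$, and put $\varphi_j=ah^\beta\varphi((\cdot-x_j)/h)$.

For a small constant $a$, all densities $1+\sum_j\sigma_j\varphi_j$ satisfy (B). They also satisfy the conditions of (S2.11), because $nh^{2\beta+q}\le1$. The resulting bound is $ah^\beta\|\varphi\|_1/4$, as required. □

### S2.5 Proof of Corollary 1

From (2.1) and the triangle inequality,
$$\mathrm{TV}(P^{t',t}_{\mathbf x},\widehat Q^{t',t}_{\mathbf x})\le\mathrm{TV}(P^M_{\mathbf x,t},\widehat Q^M_{\mathbf x,t})+\int\mathrm{TV}(P^Y_{\mathbf x,t',m},\widehat Q^Y_{\mathbf x,t',m})\,P^M_{\mathbf x,t}(dm).$$
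Put $\pi_t(\mathbf x)=\Pr(T=t\mid\mathbf X=\mathbf x)$. The law of $(\mathbf X,t)$ has density $\mathbb I\{T=t\}/\pi_t$ with respect to that of $(\mathbf X,T)$. By Bayes' formula, the laws of $(\mathbf X,t',M)$ and $(\mathbf X,t',M(t))$ have respective densities
$$\frac{\mathbb I\{T=t'\}}{e_{t'}}\qquad\text{and}\qquad\frac{\mathbb I\{T=t'\}\,e_t}{e_{t'}\,\pi_t}$$
with respect to that of $(\mathbf X,T,M)$.

Under the hypothesis of (ii), the first of these three densities is at most $\underline e^{-1}$ and the last is at most $\underline e^{-2}$. This gives the total variation bound. For (i), a bounded sequence that tends to zero in $L^1$ also does so under any fixed absolutely continuous change of probability measure. Apply this fact to the pointwise expected losses of the two layers.

Finally, the means of two laws on $[0,1]$ differ by at most their total variation distance. Each ICE is a difference of two such means. Its error is also bounded by 2, so its squared error is at most twice its absolute error. The assertions about ICEs follow. □

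## References

Aamand, A., M. Aliakbarpour, J. Y. Chen, and S. Silwal (2025). How fast can you find a good hypothesis? arXiv:2509.03734.

Aamand, A., M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou (2026). A good way to find good hypotheses. arXiv:2612.03066.

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*.

Bousquet, O., D. Kane, and S. Moran (2019). The optimal approximation factor in density estimation. arXiv:1902.05876.

Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning 66*, 321–352.

Chai, J., J. Fan, and Y. Gu (2026). Neural generative distributional regression. arXiv:2605.02062.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium 4*, 831–853.

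Huan, C., X. Song, and H. Yuan (accepted). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*. doi:10.5705/ss.202024.0188.

Imai, K., L. Keele, and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science 25*, 51–71.

Kale, S., A. Shaeiri, and K. Talwar (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

Kim, S., R. Wang, and W. Lu (2025). Self-consistent equation-guided neural networks for censored time-to-event data. arXiv preprint.

Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics 49*, 2231–2249.

Koolen, W. M. and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. In *Conference on Learning Theory*.

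Leshno, M., V. Y. Lin, A. Pinkus, and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks 6*, 861–867.

Li, M., M. Neykov, and S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics 16*. arXiv:2103.07095.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Pathak, R., T. Koley, S. Basak, D. Bandyopadhyay, and T. Chakraborty (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206.

Tang, R., L. Lin, and Y. Yang (2024). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.

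Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. In *Artificial Intelligence and Statistics*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics 13*, 768–774.

Zhou, X., Y. Jiao, J. Liu, and J. Huang (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association 118*, 1837–1848.

Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao, and J. Huang (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.
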